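# Learning GAV Schema Mappings: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GAV (Global-As-View) schema mappings describe how the facts of a target database are derived from those of a source database. Ten Cate, Dalmau, and Kolaitis proved that they can be learned exactly, in polynomial time, with membership and equivalence queries.

We give a short, self-contained proof of this theorem, with the same bound on the number of equivalence queries. It rests on two changes. First, we complement the target relations, so that constraints, examples, and their products become objects of one kind. Second, the learner follows a greedy rule: of the constraints it derives from a counterexample, it keeps one with the most variables. The analysis then consists of two elementary lemmas and one counting argument. It needs no invariant relating the learned constraints to one another.

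**Categories and Subject Descriptors:** H.2.5 [Heterogeneous Databases]; I.2.6 [Learning]

**General Terms:** Algorithms, Theory

**Keywords:** Schema mappings, exact learning, homomorphisms

## 1. INTRODUCTION

Schema mappings state, in a logical language, how data organized under one schema relates to data organized under another. In a GAV schema mapping, each constraint says that a certain pattern of source facts forces a single target fact. We write $\mathrm{GAV}(\mathbf S,\mathbf T)$ for the class of these mappings from a source schema $\mathbf S$ to a target schema $\mathbf T$.

Ten Cate, Dalmau, and Kolaitis [6] studied the derivation of such mappings from examples in Angluin's exact learning model [1]. There, a learner must identify an unknown *goal* mapping. It may ask whether a data example satisfies the goal, and whether a proposed mapping is equivalent to it. Their main theorem is the following.

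**THEOREM A.** *Fix any source schema $\mathbf S$ and target schema $\mathbf T$. Then $\mathrm{GAV}(\mathbf S,\mathbf T)$ is efficiently exactly learnable with membership and equivalence queries.*

In this paper, we give a simpler proof of Theorem A. As in [6], the learner is deterministic, proposes only GAV schema mappings, and needs no bound on the size of the goal. It receives at most as many counterexamples as there are variables in the goal, counted separately in each constraint.

Like its predecessors, our learner forms direct products of counterexamples with constraints learned earlier, and minimizes them by membership queries. Two complications of this approach turn out to be avoidable.

The first is the passage between examples and constraints. In [6], the learner computes a canonical universal solution and selects a missing target fact, and the proof checks that the relevant products are well-formed constraints. We complement the target relations instead, and then treat source and target facts alike. Minimization by itself produces well-formed constraints.

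The second is keeping track of which learned constraints correspond to which goal constraint. This has been done by an invariant maintained throughout the run, while progress is measured by the growing size of the learned constraints. We let the learner maximize the number of variables directly, which makes the invariant unnecessary.

Section 2 gives the definitions and discusses earlier work. Section 3 contains the entire proof and uses no outside results. We do not revisit the lower bounds or the PAC results of [6].

## 2. PRELIMINARIES

### 2.1 Databases and schema mappings

**Schemas, Instances, and Homomorphisms.** A *schema* is a finite set of relation symbols of positive arities. We fix disjoint schemas $\mathbf S$ and $\mathbf T$. A *fact* is an expression $R(a_1,\dots,a_k)$, where $R$ has arity $k$ and the $a_i$ are values. It is a *source fact* if $R\in\mathbf S$ and a *target fact* if $R\in\mathbf T$.

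An *instance* is a finite set of facts, which may include both kinds. For an instance $A$, we write $|A|$ for its number of facts and $v(A)$ for the number of values occurring in it.

A *homomorphism* $h:A\to B$ is a map on the values of $A$ such that $h(A)\subseteq B$, where $h(A)$ is the set of images of the facts of $A$. We write $A\to B$ if there is one. Inclusions are homomorphisms, and homomorphisms compose.

The *direct product* $A\times B$ consists of the facts $R(\langle a_1,b_1\rangle,\dots,\langle a_k,b_k\rangle)$ such that $R(a_1,\dots,a_k)\in A$ and $R(b_1,\dots,b_k)\in B$. The projections give $A\times B\to A$ and $A\times B\to B$. Homomorphisms $g:C\to A$ and $h:C\to B$ give $C\to A\times B$ via $x\mapsto\langle g(x),h(x)\rangle$.

**Schema Mappings.** A *GAV constraint* is a sentence $\forall\mathbf x(\phi\to\psi)$. Its *body* $\phi$ is a conjunction of atoms over $\mathbf S$, and its *head* $\psi$ is one atom over $\mathbf T$. All arguments are variables, and every variable occurs in the body. A *GAV schema mapping* is a finite set of GAV constraints.

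We identify a constraint with the instance formed by all its atoms, reading variables as values. Thus an instance is a GAV constraint precisely when it has exactly one target fact and every value of that fact occurs in a source fact. This description shows that *if $C$ is a GAV constraint, then so is every image $h(C)$*.

### 2.2 Schema mappings as a concept class

A *data example* is a pair $(I,J)$ consisting of a finite set of source facts and a finite set of target facts. We identify it with the instance $I\cup J$, so every instance is a data example.

An instance $A$ *violates* a constraint $C$ if some map on the variables of $C$ sends the body into $A$ and the head to a fact outside $A$. It is a *negative example* for a mapping if it violates one of the mapping's constraints, and a *positive example* otherwise. Two mappings are *equivalent* if they have the same positive examples. The *size* of a mapping is the length of a shortest equivalent mapping, written out as a string.

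### 2.3 Exact learning

The learner has two oracles for the goal mapping.

- A *membership query* submits a data example and is told whether it is positive or negative for the goal.
- An *equivalence query* submits a GAV schema mapping $\mathcal H$. The reply is "yes" if $\mathcal H$ is equivalent to the goal. Otherwise it is an arbitrary *counterexample*, that is, an example on which $\mathcal H$ and the goal disagree.

The class is *efficiently exactly learnable* with these queries if some learner always halts with a mapping equivalent to the goal and obeys the following time bound for some polynomial $p$. At every moment of the run, the time spent so far is at most $p(n,m)$. Here $n$ is the size of the goal, and $m$ is the length of the longest counterexample received so far (initially $0$).

### 2.4 Related work

Minimizing counterexamples by membership queries goes back to the learning of monotone DNF [9, 1]. Angluin, Frazier, and Pitt [2] learn propositional Horn formulas by intersecting counterexamples with stored examples. Reddy and Tadepalli [4] learn non-recursive Horn definitions from entailment by combining minimization with least general generalizations, which correspond to direct products. Khardon [3] treats general function-free Horn expressions, with bounds exponential in the number of variables.

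After [6], its method was implemented in [8]. Products and minimal examples are also used for the exact learning of conjunctive queries in [5], and for PAC learning of their unions with membership queries in [7].

Algorithms of this kind must decide which stored constraint to combine with a counterexample. We know of two earlier strategies.

- *Replace or append*, as in [2, 4]. A stored constraint is replaced by its combination with the counterexample when possible, and otherwise a new one is appended. The analysis has two parts. An invariant says that no goal constraint accounts for two stored ones, which bounds the additions. A progress argument bounds the replacements.
- *Use the most recent suitable constraint*, as in the conference version of [6]. An induction shows that the stored constraints into which a given goal constraint maps, if there are any, have a least element in the homomorphism order. A potential function is then built from these least elements.

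Our rule needs only the progress argument. That argument, Lemma 3.2(2) below, comes from the proof of Theorem 3.7 in [6], and our critical instances correspond to the critically sound constraints used there.

Treating the complement of a relation as a relation is a standard device. The "all target facts but one" queries of [6] are a special case of it. Our contribution is to apply it to all instances at the outset, and to introduce the greedy rule with its analysis.

## 3. EFFICIENT EXACT LEARNABILITY WITH EQUIVALENCE AND MEMBERSHIP QUERIES

Let $\Sigma$ be a shortest set of constraints specifying the goal. We first express violation in terms of homomorphisms.

Let $A$ be an instance with source facts $I$ and target facts $J$. Let $F(I)$ be the set of all target facts whose values occur in $I$. The *complement* of $A$ is
$$A^c \;=\; I\cup\bigl(F(I)\setminus J\bigr).$$

**LEMMA 3.1.** *Let $A$ be an instance and $C$ a GAV constraint.*

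1. *$A$ violates $C$ if and only if $C\to A^c$.*
2. *$A^c$ violates $C$ if and only if $C\to A$.*

PROOF. Each of the four conditions asks for a map $h$ that sends the body of $C$ into $I$. Such a map sends the head to a fact of $F(I)$, and this fact lies in exactly one of $A$ and $A^c$. Hence it lies outside $A$ exactly when $h(C)\subseteq A^c$, and outside $A^c$ exactly when $h(C)\subseteq A$. □

Call an instance $A$ *matched* if $G\to A$ for some $G\in\Sigma$. If $A$ is matched and $A\to B$, then $B$ is matched. By Lemma 3.1(2), a single membership query, on $A^c$, decides whether $A$ is matched.

Call an instance *critical* if it is matched and none of its proper subsets is. Given a matched $A$, we compute $\mathsf{crit}(A)\subseteq A$ by visiting each fact once and deleting it if what remains is matched. The result is critical, because a fact that cannot be deleted from a set cannot be deleted from a subset of it either. This takes $|A|$ membership queries.

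**LEMMA 3.2.** *Let $C$ be critical.*

1. *If $G\in\Sigma$ and $G\to C$, then $C$ is a GAV constraint, $|C|\le|G|$, and $1\le v(C)\le v(G)$.*
2. *If $B$ is matched, $B\to C$, and $C\not\to B$, then $v(C)<v(B)$.*

PROOF. If $B$ is matched and $h:B\to C$, then $h(B)$ is a matched subset of $C$, so $h(B)=C$. Taking $B=G$ gives (1).

For (2), the equality $h(B)=C$ gives $v(C)\le v(B)$. If the two numbers were equal, $h$ would be a bijection on values with $h^{-1}(C)=B$, contradicting $C\not\to B$. □

The learning algorithm is given in Figure 1.

```
H := ∅
while the equivalence query for H returns a counterexample K do
    E := crit(K^c)
    Candidates := {E} ∪ { crit(E × D) : D ∈ H and E × D is matched }
    add to H a candidate C for which v(C) is largest
end while
return H
```

**Figure 1: The greedy learner. Ties may be broken in any way.**

**THEOREM 3.3.** *The algorithm returns a GAV schema mapping equivalent to $\Sigma$ after at most $\sum_{G\in\Sigma}v(G)$ iterations.*

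PROOF. Only critical instances are added to $\mathcal H$, so $\mathcal H$ is a GAV schema mapping by Lemma 3.2(1).

Let $K$ be a counterexample. By Lemma 3.1(1), exactly one of $\Sigma$ and $\mathcal H$ has a member that maps to $K^c$. It cannot be $\mathcal H$, because the members of $\mathcal H$ are matched. Thus $K^c$ is matched, so $E$ is defined, and no member of $\mathcal H$ maps to $K^c$. Every candidate maps to $E\subseteq K^c$. Therefore, when the candidates are formed,
$$\text{no member of }\mathcal H\text{ maps to a candidate.}\tag{1}$$

Let $C_j$ be the constraint added in iteration $j$. Charge this iteration to any one $G\in\Sigma$ with $G\to C_j$.

Suppose that iterations $i<j$ are charged to the same $G$, and consider iteration $j$. We have $G\to C_j\to E$ and $G\to C_i$. Hence $E\times C_i$ is matched, and $B=\mathsf{crit}(E\times C_i)$ is a candidate. Now $B\to C_i$ by projection, while $C_i\not\to B$ by (1). Lemma 3.2(2) and the greedy choice give
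$$v(C_i)\;<\;v(B)\;\le\;v(C_j).$$

So the numbers $v(C_j)$ strictly increase along the iterations charged to $G$. By Lemma 3.2(1), they lie between $1$ and $v(G)$, so $G$ is charged at most $v(G)$ times. This proves the bound. The loop ends only when the oracle confirms that $\mathcal H$ is equivalent to $\Sigma$. □

It remains to account for the running time.

PROOF OF THEOREM A. Let $r$ be the largest arity in $\mathbf T$. The complement of an instance $A$ has at most $|A|+|\mathbf T|\,v(A)^r$ facts. Since the schemas are fixed, it can be written down in polynomial time. Hence testing whether an instance is matched, and computing $\mathsf{crit}$, take time polynomial in the length of the instance.

By Theorem 3.3 there are at most $n$ iterations, so $|\mathcal H|\le n$. By Lemma 3.2(1), every critical instance has at most $n$ facts and $n$ values. We rename the values of a constraint to $x_1,x_2,\dots$ when storing it, so $\mathcal H$ has length polynomial in $n$.

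An iteration complements and minimizes the counterexample just received. It then forms, tests, and possibly minimizes at most $n$ products, each with at most $n^2$ facts. Its cost is therefore polynomial in $n$ and the length of that counterexample. Summing over the at most $n$ iterations begun so far gives the required bound $p(n,m)$ at every moment of the run. □

**EXAMPLE 3.4.** Let $Z_k$ be the constraint
$$R(x_1,x_2)\wedge\dots\wedge R(x_{k-1},x_k)\wedge R(x_k,x_1)\to T(x_1),$$
and let $\Sigma=\{Z_6\}$. Suppose the first counterexample is a directed 2-cycle with no target facts. Complementation puts $T$ on both vertices, and minimization removes one of these two facts. The learner adds $Z_2$.

Suppose the next counterexample is a directed 3-cycle with no target facts. Up to renaming, the candidates are $Z_3$ and $Z_3\times Z_2=Z_6$. The learner adds $Z_6$, and the next equivalence query succeeds.

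## 4. CONCLUDING REMARKS

We have proved Theorem A from the definitions, with the iteration bound of the original proof. The table shows what has become of each step of that proof. The numbers on the left refer to the conference version of [6], which is the only version we compare step by step.

| Step in [6] | In this proof |
|---|---|
| Characterizing and testing implication, and computing canonical universal solutions (Lemmas 3.1–3.3) | Replaced by complementation (Lemma 3.1) |
| Minimization (Lemma 3.4) | Kept, and now also selects the head |
| Well-definedness of products of constraints (Lemma 3.5) | Not needed |
| Learned constraints are sound and new (Lemma 3.6(1, 2)) | Kept, as the derivation of statement (1) |
| Induction establishing least elements (Lemma 3.6(3)) | Not needed |
| Potential function on least elements (Theorem 3.7) | Lemma 3.2 and a direct count |

After Lemma 3.1, the form of GAV constraints matters only because they are nonempty and closed under homomorphic images. It would be interesting to find an equally short analysis for classes of constraints that lack this closure property.
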